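# A Frobenius theorem for value functions with applications to integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the value function $v(y)=\min\{c\cdot x \mid Ax=b,\ Wx=y,\ x\in\mathbb Z^n_+\}$, where $W$ has $d$ rows. Let $\omega$ bound the entries of $W$, and let $\Delta$ bound the subdeterminants of $A$, or only the entries of its circuits. We prove that if $v>-\infty$, then $v$ is the pointwise minimum of $(2dn\Delta\omega)^{O(d^7)}$ convex functions, each restricted to an affine lattice. The bound does not depend on $b$ or $c$. For fixed $d$ it is polynomial, although $v$ may have exponentially many linear pieces or an exponentially large period. This is an existence result.

The same tools yield algorithms for minimizing $f(Wx)+c\cdot x$ over the integer points of a polytope, for fixed $d$. For convex $f$ we reduce this problem to linear integer programs over the fibers of $W$, in time polynomial in the input length, $\Delta$ and $\omega$. For arbitrary $f$, given by an optimization oracle in dimension $d$, the time also depends polynomially on the number of vertices of a shadow of the polytope. We show that this dependence cannot be avoided.

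## 1 Introduction

Which non-linear integer programs in variable dimension are no harder than their linear counterparts? Adjiashvili, Oertel and Weismantel [1] asked this question and answered it for objectives $f(Wx)$, where $W$ is an integer matrix with few rows and small entries. Their tool is a *polyhedral Frobenius theorem*. If the constraint matrix has small subdeterminants, then the image of the feasible set under $W$ is a union of dense affine lattices, except near its boundary. By recursion, the whole image is covered by polynomially many sets without holes.

That theory excludes ordinary linear costs. A cost vector encoded in binary cannot be a row of $W$, and adding it to the constraints destroys the bound on the subdeterminants. In this paper we develop the theory for the problem

$$\min\{f(Wx)+c\cdot x \mid x\in\mathcal F\},\qquad \mathcal F=P\cap\mathbb Z^n,\qquad P=\{x\in\mathbb R^n_+\mid Ax=b\}. \tag{1}$$

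Here $A$, $b$ and $W\in\mathbb Z^{d\times n}$ are integral, and the size of $b$ and $c$ is unrestricted.

Let $\omega\ge1$ bound the absolute values of the entries of $W$. A *circuit* of $A$ is a primitive integer vector of $\ker A$ with minimal support. Let $\Delta\ge 1$ bound the absolute values of the entries of all circuits. By Cramer's rule the largest subdeterminant of $A$ is such a bound, and inequality systems with bounded subdeterminants can be put in this form. Adding upper bounds on the variables does not change $\Delta$.

Problem (1) has been studied for special feasible sets. Following work of Hunkenschröder, Pokutta and Weismantel [14], Dadush, Léonard, Rohwedder and Verschae [5] solved it over boxes with $n^d(d\omega)^{O(d^2)}$ calls to a $d$-dimensional oracle. Recent papers treat polyhedral constraints on a low-dimensional image [6], combinatorial $n$-fold systems [15], and block-structured systems whose coefficients are parameters [16, 17, 18]. We allow any matrix $A$ and ask for polynomial dependence on $\Delta$ and $\omega$. We use weighted versions of the oracles of [1]. An *affine lattice* is an integer translate of a full-rank sublattice of $\mathbb Z^d$.

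**Definition 1** (fiber oracle, optimization oracle)**.**

- Given $y\in\mathbb Z^d$, the *fiber oracle* solves the linear integer program $\min\{c\cdot x\mid x\in\mathcal F,\ Wx=y\}$ or reports that it is infeasible.
- Given $u\in\mathbb Q^d$, a rational polytope $\Pi\subset\mathbb R^d$ and an affine lattice $C$, the *optimization oracle* returns a minimizer of $f(y)+u\cdot y$ on $\Pi\cap C$ with its value, or reports that the set is empty.

In algorithmic statements $c$ is integral and $\Delta$ is given. The values of $f$ at rational points are assumed to be rational, with polynomial encoding length.

**Theorem 2.** *Let $d$ be fixed, let $P$ be bounded, and let $f:\mathbb R^d\to\mathbb R$ be a convex function given by an evaluation oracle. With a fiber oracle, Problem (1) can be solved in time polynomial in the binary input length, $\Delta$ and $\omega$.*

For general $f$ one more parameter is needed. The *shadow* of $P$ is the polyhedron $\mathcal S=\{(Wx,t)\mid x\in P,\ t\ge c\cdot x\}$. Let $V$ be its number of vertices.

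**Theorem 3.** *Let $d$ be fixed, let $P$ be bounded, and let $f$ be arbitrary. With a fiber oracle and an optimization oracle, Problem (1) can be solved in time polynomial in the binary input length, $\Delta$, $\omega$ and $V$.*

The number $V$ is polynomial when $c=0$ and when $P$ is a box, which are the settings of [1] and [5]. The bounds in those papers are sharper for their cases. In general $\Omega(V)$ oracle calls are necessary, even for concave $f$ (Remark 16).

Behind both theorems is the structure of the *value function*

$$v(y)=\inf\{c\cdot x\mid x\in\mathcal F,\ Wx=y\},\qquad y\in\mathbb Z^d,$$

which is $+\infty$ outside $\mathcal R=W\mathcal F$. The case $c=0$ concerns only the set $\mathcal R$. For general $c$ there are two obstacles to a short description of $v$.

**Example 4** (many pieces)**.** Let $P$ describe the flows in a network, and let $W$ select the flow value. Then $d=\Delta=\omega=1$, and $v$ is convex on an interval of integers. On the networks of Zadeh [22], see also [7], $v$ has exponentially many breakpoints. An affine function agrees with $v$ at no more than two of them. So polynomially many affine pieces cannot describe $v$.

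**Example 5** (large period)**.** Let $d=1$. For each prime $p\le\omega$ take a variable $0\le x_p\le B$ with weight $p$ in $W$ and cost $p^2$. The linear relaxation fills the variables in increasing order of $p$. On the interval $[y_p,y_p+pB]$ where it fills $x_p$, its value is affine, and equals $v(y)$ exactly when $p$ divides $y-y_p$.

Suppose $v$ is convex on every residue class modulo some $M\le B$. The points $y_p$, $y_p+M$ and $y_p+pM$ show that $p$ divides $M$. For large $B$ this forces $M\ge2^{\Omega(\omega)}$.

Periodicity of value functions goes back to Gomory [12]. Cslovjecsek et al. [4] proved that integer cones are convex on residue classes. Eisenbrand and Rothvoss [9] obtained this for value functions with linear costs, and Ligthart [18] for separable convex costs. These results use one modulus for the whole function. By Example 5, that modulus is exponential in the entries of the matrix, already for one row. For projections with $n$ fixed, see Nguyen and Pak [19].

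We show that both obstacles disappear if several overlapping lattices may be used.

**Definition 6** (lattice-convex function)**.** A function $\psi:\mathbb Z^d\to\mathbb R\cup\{\infty\}$ is *lattice-convex* if there are an affine lattice $C$ and a convex function $\varphi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $\psi=\varphi$ on $C$ and $\psi=\infty$ outside $C$.

The following is our main result.

**Theorem 7.** *Let $b$ be any integer vector and $c$ any real vector such that $v$ does not take the value $-\infty$. Then*

$$v=\min\{\psi_1,\dots,\psi_k\},\qquad k\le(2dn\Delta\omega)^{O(d^7)},$$

*for lattice-convex functions $\psi_i$ whose lattices have determinant at most $(2dn\Delta\omega)^{O(d^2)}$.*

To our knowledge no polynomial bound for general $A$ was known, even for $d=1$. Unlike the moduli of [18], our bound depends on $n$ and is for linear costs. We do not know how to evaluate the functions $\psi_i$ efficiently. Theorems 2 and 3 therefore use the lemmas behind Theorem 7 rather than its statement.

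**Remark 8** (one arbitrary inequality, but not two)**.** By Theorem 7, the image $W\{x\in\mathcal F\mid c\cdot x\le\beta\}$ is a union of $k$ sets of the form "convex set intersected with an affine lattice". Thus the covering by sets without holes survives the addition of one inequality with arbitrary coefficients, if convex sets replace polyhedra.

It does not survive two. Take the box $x\in\{0,1\}^r$, $0\le y\le 3^r$, let $W$ select $y$, and impose $y=\sum_i3^{i-1}x_i$. The image has $2^r$ points and contains no three-term arithmetic progression. It therefore needs $2^{r-1}$ such sets.

The proof of Theorem 7 runs as follows. At an optimal solution, the moves that can be repeated many times determine a lattice and an approximate slope of $v$. With these moves, a convex combination of solutions can be rounded to an integer solution, at a cost that depends on the local curvature of $v$. We color the solutions by their slopes and positions at a few scales. Between two solutions of the same color there are then many expensive moves, and omitting a few of them pays for the rounding.

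Section 2 contains this proof. Section 3 proves Theorems 2 and 3 and gives two further consequences.

## 2 A proof of Theorem 7

We first fix notation and prove five lemmas, in which $P$ is assumed to be bounded. Take $\Delta$ and $\omega$ integral and put

$$g=2dn\Delta\omega,\qquad D=g^d,\qquad E=d^2\Delta D^3,\qquad \rho=n(d+1)gD^{2d+2},$$

$$s=3(d+1)^2(n+1)E\rho,\qquad \sigma=ngs,\qquad \alpha=\rho^d.$$

Let $\mathcal H=\{h\in\mathbb Z^d\mid\|h\|_1\le g\}$. It contains the unit vectors and the image $Wq$ of every circuit $q$. A vector $q$ is *conformal* to $q'$ if $q_i\neq0$ implies $q_iq_i'>0$. For a polytope $Z\subset\mathbb R^d$, the *width* $\nu_Z(h)=\max_{z\in Z}h\cdot z-\min_{z\in Z}h\cdot z$ is a seminorm in $h$. We use three standard facts.

**(F1)** Every vector of $\ker A$ is a positive combination of at most $n$ circuits conformal to it. Suppose $x,x'\in P$ and $x'-x$ is a sum of kernel vectors conformal to it. Scaling these by factors in $[0,1]$ and adding them to $x$ gives a point of $P$.

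**(F2)** A determinant is at most the product of the $\ell_1$-norms of its columns. Hence a matrix with columns in $\mathcal H$ has minors of absolute value at most $D$. Let $h_j\in\mathcal H$, and let $L$ be a subspace spanned by vectors of $\mathcal H$. By Cramer's rule, the cone $\{\mu\ge0\mid\sum\mu_jh_j\in L\}$ is generated by integer vectors with at most $d+1$ non-zero entries, each at most $D$.

**(F3)** If $\zeta$ is the centroid of $Z$ in its affine hull, then $\max_{z\in Z}h\cdot z-h\cdot\zeta\ge\nu_Z(h)/(d+1)$ for all $h$.

The first part of the next lemma is a simple form of the rounding of Frank and Tardos [10]. The second is related to Goemans' lemma on geometric sequences of linear forms [20].

**Lemma 9.**

*(a) For every $m\in\mathbb R^d$ there is $a\in\mathbb Z^d$ with $\|a\|_\infty\le\alpha$ such that $a\cdot h$ and $m\cdot h$ have the same sign for all $h\in\mathbb Z^d$ with $\|h\|_1\le\rho$. In particular, a proper subspace spanned by such vectors $h$ has a non-zero integer normal $a$ with $\|a\|_\infty\le\alpha$.*

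*(b) Let $\nu$ be a seminorm on $\mathbb R^l$, let $B\ge1$, and let $\mathcal B=\{r\in\mathbb Z^l\mid 0<\|r\|_\infty\le B\}$. There are $r_1,\dots,r_l\in\mathcal B$ such that every $r\in\mathcal B$ satisfies $\nu(r_j)\le\nu(r)\le(lB)^{l+1}\nu(r_j)$ for some $j$.*

*Proof.* (a) Consider the vectors $a$ with $a\cdot h\ge1$ when $m\cdot h>0$ and $a\cdot h=0$ when $m\cdot h=0$, for all such $h$. They form a polyhedron that contains a multiple of $m$. It is pointed because the unit vectors occur among the $h$. Multiply a vertex by the absolute determinant of its defining system. The result is integral, with entries of absolute value at most $d\rho^{d-1}\le\alpha$.

(b) Let $r_j$ minimize $\nu$ on $\mathcal B\setminus\operatorname{span}(r_1,\dots,r_{j-1})$. Given $r$, take the least $j$ with $r\in\operatorname{span}(r_1,\dots,r_j)$. Then $\nu(r_1)\le\dots\le\nu(r_j)\le\nu(r)$. The coefficients of $r$ in this basis are at most $(lB)^l$ in absolute value, which gives the upper bound. □

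Call $x\in\mathcal F$ *optimal* if $c\cdot x=v(Wx)$. For $x\in P$ define

$$T(x)=\{q\in\ker A\mid q_i\ge0\text{ whenever }x_i<s\},$$

$$U(x)=\{u\in\mathbb R^d\mid u\cdot Wq\le c\cdot q\text{ for all }q\in T(x)\}.$$

By (F1), the cone $T(x)$ is generated by circuits, so $U(x)$ is a polyhedron. If $q\in T(x)$ and $\|q\|_\infty\le s$, then $x+q\in P$. Moreover, for $x,x'\in P$:

$$\text{if }Nq\text{ is a term of a conformal decomposition of }x'-x,\ q\text{ is integral and }N\ge s,\text{ then }q\in T(x),\ -q\in T(x'). \tag{2}$$

Indeed, $q_i<0$ implies $x_i\ge N|q_i|\ge s$, and $q_i>0$ implies $x_i'\geq s$.

For $u\in\mathbb R^d$, let $P(u)$ be the face of $P$ on which $c\cdot p-u\cdot Wp$ is minimal. The next proof uses the proximity argument of Cook, Gerards, Schrijver and Tardos [2].

**Lemma 10.** *If $x$ is optimal, then $U(x)\ne\emptyset$. For every $u\in U(x)$ there is $p\in P(u)$ with $\|p-x\|_\infty\le\sigma$ and $\|W(p-x)\|_1\le\sigma$.*

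*Proof.* Suppose $U(x)$ is empty. By Farkas' lemma, some non-negative combination $q$ of circuits in $T(x)$ has $Wq=0$ and $c\cdot q<0$. By (F2) we may take $q$ integral with $\|q\|_\infty\le(d+1)D\Delta\le s$. Then $x+q\in\mathcal F$ contradicts optimality.

Next take any $p\in P(u)$ and write $p-x=\sum\mu_jq_j$ as in (F1). By (2), the terms with $\mu_j\ge s$ satisfy $c\cdot q_j\ge u\cdot Wq_j$. Deleting them leaves a point of $P(u)$ that satisfies both bounds. □

Now let $x$ be optimal with $U=U(x)$ bounded. We attach a *frame* to $x$.

- Let $u$ be the centroid of $U$. The *excess* of a vector $q$ is $e(q)=c\cdot q-u\cdot Wq$. It is non-negative on $T(x)$.
- Put $L_0=\{0\}$. For $k=1,\dots,d$, let $h_k$ minimize $\nu_U$ on $\mathcal H\setminus L_{k-1}$, and put $L_k=\operatorname{span}(h_1,\dots,h_k)$. The *level* of $h\in\mathbb R^d$ is the least $k$ with $h\in L_k$.
- Let $\delta_k$ be $\nu_U(h_k)$ rounded up to a power of two, with $0$ left unchanged, and put $\delta_0=0$. Then $\delta_0\le\delta_1\le\dots\le\delta_d$.
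- Write $h=\sum_k[h]_kh_k$ and define the seminorm $|h|_\delta=\sum_k|[h]_k|\,\delta_k$.

Cramer's rule gives

$$|[h]_k|\le D\|h\|_1\quad\text{for all }h,\qquad |h|_\delta\le E\|h\|_1\delta_k\quad\text{for }h\in L_k. \tag{3}$$

**Lemma 11.** *There are integers $1\le D_k\le D^2$ such that the following hold for the lattice $\Lambda$ with basis $D_1h_1,\dots,D_dh_d$. Its determinant is at most $D^{2d+1}$.*

*(a) For every $h\in\Lambda$ there is an integer vector $t(h)\in T(x)$ with $Wt(h)=h$, $\|t(h)\|_\infty\le E\|h\|_1$ and $e(t(h))\le|h|_\delta$.*

*(b) If $q\in T(x)$ and $Wq$ is an integer vector of level $k$, then $e(q)\ge\delta_k/E$.*

*(c) $\nu_U(h_k)=c\cdot r/D_k$ for some $r\in\mathbb Z^n$ with $\|r\|_\infty\le2E$.*

*Proof.* By linear programming duality,

$$\max_{w\in U}\,(\pm w\cdot h_k)=\min\Big\{\sum\mu_j\,c\cdot q_j\ \Big|\ \sum\mu_jWq_j=\pm h_k,\ \mu\ge0\Big\},$$

where $q_j$ ranges over the circuits in $T(x)$. For each sign take a basic optimal solution. It has at most $d$ non-zero entries, with numerators and a common denominator at most $D$. Let $D_k$ be the product of the two denominators.

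Multiplying by $D_k$ gives integer vectors $t_k^\pm\in T(x)$ with

$$Wt_k^\pm=\pm D_kh_k,\qquad \|t_k^\pm\|_\infty\le dD^2\Delta,\qquad c\cdot(t_k^++t_k^-)=D_k\nu_U(h_k).$$

This proves (c). Both excesses are non-negative and they sum to $D_k\nu_U(h_k)$, so each is at most $D_k\delta_k$. For (a), let $t(h)=\sum_k(|[h]_k|/D_k)\,t_k^\pm$, with the sign of $[h]_k$ in the $k$-th term, and use (3).

For (b) we may assume $k\ge1$. Write $q=\sum\mu_jq_j$ with circuits $q_j\in T(x)$ and $\mu_j\ge 0$. The integral linear form $h\mapsto\det(h_1,\dots,h_{k-1},h,h_{k+1},\dots,h_d)$ vanishes on $L_{k-1}$. It is non-zero at $Wq$ and at most $D$ in absolute value on $\mathcal H$. Hence the coefficients $\mu_j$ with $Wq_j\notin L_{k-1}$ sum to at least $1/D$. For these circuits, (F3) gives

$$e(q_j)\ge\frac{\nu_U(Wq_j)}{d+1}\ge\frac{\nu_U(h_k)}{d+1}\ge\frac{\delta_k}{2(d+1)}.$$

The other circuits have non-negative excess, and $2(d+1)D\le E$. □

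We regard $\Lambda$ as part of the frame.

**Lemma 12.** *Let $x'\in\mathcal F$ with $W(x'-x)\in\Lambda\cap L_k$. Then $x'-x=\sum_jN_jq_j$ with at most $n+1$ terms. Here the $N_j$ are positive integers, and the $q_j\in\ker A\cap\mathbb Z^n$ are conformal to $x'-x$ and satisfy*

$$Wq_j\in\Lambda\cap L_k,\qquad \|Wq_j\|_1\le\rho,\qquad e(q_j)\ge-|Wq_j|_\delta.$$

*Proof.* Consider the cone of kernel vectors that are conformal to $x'-x$ and have image in $L_k$. By (F1) and (F2), it is generated by integer combinations of at most $d+1$ circuits with coefficients at most $D$. Multiply these generators by $\det\Lambda$. Each resulting $q$ has $Wq\in\Lambda$ and $\|q\|_\infty,\|Wq\|_1\le\rho/n$.

Write $x'-x$ as a non-negative combination of at most $n$ of them. Take the integer parts of the coefficients as multiplicities. Collect the fractional parts in one more vector, of multiplicity one. This vector is integral and its image lies in $\Lambda\cap L_k$. Every term now has $\|q_j\|_\infty,\|Wq_j\|_1\le\rho$.

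The point $x+q_j+t(-Wq_j)$ is non-negative. Where $x_i<s$, both $x+q_j$ and $t(-Wq_j)$ are non-negative. Elsewhere $x_i\ge s\ge\rho+E\rho$. So this point lies in $\mathcal F$ and has image $Wx$. Optimality of $x$ gives $e(q_j)+e(t(-Wq_j))\ge0$, and Lemma 11(a) finishes the proof. □

The next lemma rounds a convex combination in which $x$ has substantial weight. As in [1], the rounding error is corrected by moves that have room to spare. Here we also account for the cost.

**Lemma 13.** *Let $x_0=x$, and let $x_1,\dots,x_J\in\mathcal F$, with $J\le d+1$, have images in $Wx+\Lambda$. Let $x_i-x=\sum_jN_{ij}q_{ij}$ be decompositions from Lemma 12. Let $\lambda_i>0$ with $\sum_i\lambda_i=1$ and $\lambda_0\ge1/(d+1)$. Let $z\in Wx+\Lambda$, and suppose that $\eta=z-\sum_i\lambda_iWx_i$ has $\|\eta\|_1\le\rho$.*

*Put $m_{ij}=\min\{1,\lambda_iN_{ij}\}$. Then there are $\theta_{ij}\in[m_{ij},2m_{ij}]$ with*

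$$v(z)\le\sum_i\lambda_i\,c\cdot x_i+u\cdot\eta+|\eta|_\delta+\sum_{i,j}\theta_{ij}\big(|Wq_{ij}|_\delta-e(q_{ij})\big).$$

*Proof.* Let $n_{ij}=\max\{0,\lfloor\lambda_iN_{ij}\rfloor-1\}$ and $\theta_{ij}=\lambda_iN_{ij}-n_{ij}$. Then $\theta_{ij}\in[m_{ij},2m_{ij}]$. The vector

$$h=z-Wx-\sum_{i,j}n_{ij}Wq_{ij}=\eta+\sum_{i,j}\theta_{ij}Wq_{ij}$$

lies in $\Lambda$ and has $\|h\|_1\le3(d+1)(n+1)\rho$. Hence $\|t(h)/\lambda_0\|_\infty\le s$. The integer point

$$x'=x+t(h)+\sum_{i,j}n_{ij}q_{ij}=\lambda_0\Big(x+\frac{t(h)}{\lambda_0}\Big)+\sum_{i\ge1}\lambda_i\Big(x+\sum_j\frac{n_{ij}}{\lambda_i}q_{ij}\Big)$$

is a convex combination of points of $P$, and $Wx'=z$.

The difference $x'-\sum_i\lambda_ix_i=t(h)-\sum_{i,j}\theta_{ij}q_{ij}$ has image $\eta$. Its cost is therefore $u\cdot\eta+e(t(h))-\sum\theta_{ij}e(q_{ij})$. Finally, $e(t(h))\le|h|_\delta\le|\eta|_\delta+\sum\theta_{ij}|Wq_{ij}|_\delta$. □

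*Proof of Theorem 7.* We may assume $\mathcal R\neq\emptyset$. We will partition $\mathcal R$ into $g^{O(d^7)}$ color classes $Y$. Each lies in an affine lattice $C_Y$ of determinant $g^{O(d^2)}$ and satisfies

$$v(z)\le\sum_{i=0}^d\lambda_iv(y_i)\quad\text{for every convex combination }z=\sum_{i=0}^d\lambda_iy_i\in C_Y\text{ of points }y_i\in Y. \tag{4}$$

This suffices. Let $\varphi_Y$ be the convex envelope of the restriction of $v$ to $Y$. It is bounded below by the value function of the linear relaxation. That function is never $-\infty$, since otherwise an integral recession direction would make $v=-\infty$ on $\mathcal R$. By Carathéodory's theorem and (4), $\varphi_Y\ge v$ on $C_Y$, with equality on $Y$. So $v$ is the minimum of the restrictions of the $\varphi_Y$ to the $C_Y$.

We make two reductions. First, we may assume that $P$ is bounded. Adding the bounds $x_i\le B$ doubles $n$, and the resulting value functions decrease pointwise to $v$ as $B\to\infty$. Their colorings can be taken from one finite palette, in which a color is a number together with an affine lattice. Along a diagonal subsequence the color of each $y\in\mathcal R$ is eventually constant, and (4) passes to the limit.

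Second, we make the sets $U(x)$ bounded by a penalty, as is also done in [18]. Add $2d$ variables whose columns in $W$ are the unit vectors and their negatives. Give each a cost $M>\max_Pc\cdot x-\min_Pc\cdot x$ and the upper bound $s$. With their slack variables this increases $n$ by $4d$. From now on all constants, including this $s$, refer to the new $n$.

The new value function agrees with the old one wherever it is at most the old $\max_Pc\cdot x$. This includes all points of the original $\mathcal R$. So it suffices to prove (4) for the new value function, with $Y$ contained in the original $\mathcal R$. For each $y$ in this set fix an optimal $x$ with $Wx=y$. Its penalty variables are zero and their slack variables equal $s$. Hence $U(x)\subset[-M,M]^d$. Fix a frame for $x$.

To define the colors, put

$$K=4(n+1)E\rho,\qquad S=2(n+1)D\rho\sigma,\qquad \kappa=(d\alpha)^{d+1},\qquad \Gamma=4(n+3)\alpha\rho+2,$$

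$$M_1=5KE\alpha\rho^2,\qquad M_2=d(d+1)\alpha(2\kappa\Gamma+1).$$

For each $k$ with $\delta_k>0$, let

$$Z_k=\operatorname{conv}\bigcup\{WP(w)\mid\|w-u\|_\infty\le2K\alpha\delta_k\}.$$

This polytope is spanned by images of vertices of $P$. Let $\zeta_k$ be its centroid. Apply Lemma 9(b) to $\nu_{Z_k}$ with $B=\alpha$. Round the $d$ values $\nu_{Z_k}(r_j)$ down to powers of two, leaving $0$ unchanged, and call the results $\tau_{k1},\dots,\tau_{kd}$. For every integer vector $a$ with $\|a\|_\infty\le\alpha$ and $\nu_{Z_k}(a)>0$, there is then a $j$ with

$$0<\tau_{kj}\le\nu_{Z_k}(a)\le2\kappa\tau_{kj}. \tag{5}$$

The *color* of $y$ consists of the following data. Floors and residues are taken componentwise.

1. All $h_k$, $D_k$ and $\delta_k$, and the class of $y$ modulo $S\Lambda$.
2. For each $\delta_k>0$, the vector $\lfloor E\rho\,u/\delta_k\rfloor$ modulo $M_1$.
3. For each $\delta_k>0$, the numbers $\tau_{kj}$, and for each $\tau_{kj}>0$, the vector $\lfloor d(d+1)\alpha\,\zeta_k/\tau_{kj}\rfloor$ modulo $M_2$.

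For a color class $Y$ we put $C_Y=y+\Lambda$, where $y\in Y$.

**Claim 1.** There are $g^{O(d^7)}$ colors.

*Proof of Claim 1.* Fix $\xi\in\mathbb R^n$ and $B\geq1$, and apply Lemma 9(b) to the seminorm $|\xi\cdot r|$. It shows that the positive numbers $\xi\cdot r/r_0$, with integral $\|r\|_\infty\le B$ and $1\le r_0\le B$, meet only $O(n^2\log(2nB))$ dyadic intervals. By Lemma 11(c), the $\delta_k$ therefore take $g^{O(1)}$ values in total.

For the $\tau_{kj}$, fix $\xi\in P$. Let $p$ be a vertex of $P$, and let $I$ index a column basis of $A$ containing its support. For $j\notin I$ let $q^j$ be the circuit supported in $I\cup\{j\}$ with $q^j_j>0$. Then

$$p=\xi-\sum_{j\notin I}\xi_j\,q^j/q^j_j,$$

because the difference of the two sides is a kernel vector supported in $I$. Each $\tau_{kj}$ is obtained by rounding a number $a\cdot W(p-p')$, with vertices $p,p'$ and an integer vector $\|a\|_\infty\le\alpha$. Such a number has the form $\xi\cdot r/r_0$ with $B=2\alpha g\Delta^{2n}$. So the $\tau_{kj}$ also take $g^{O(1)}$ values.

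The remaining data consist of $O(d^3)$ integers, each in a range of size $g^{O(d^4)}$. □

The next claim is the main step.

**Claim 2.** Let $y\ne y'$ have the same color, and let $x,x'$ be their optimal solutions. Let $k$ be the level of $y'-y$, and let $x'-x=\sum_jN_jq_j$ be given by Lemma 12 for this $k$. Suppose $Wq_j$ has level $\ell$ and $\delta_\ell>0$. Then there is an index $i$ with $N_i\ge N_j$ and $e(q_i)\ge K\delta_\ell$, where the excess is taken at $x$.

*Proof of Claim 2.* Primes denote the data attached to $x'$.

Since $y'-y\in S\Lambda$, we have $|[y'-y]_k|\ge S$. By (3), some term of level $k$ has multiplicity at least $S/((n+1)D\rho)=2\sigma$. If $N_j<2\sigma$, it suffices to prove the claim for that term instead. So assume $N_j\ge2\sigma$, and write $\delta=\delta_\ell$.

*The slopes are far apart.* By (2), $q_j\in T(x)$ and $-q_j\in T(x')$. Lemma 11(b) gives

$$(u'-u)\cdot Wq_j=e(q_j)+e'(-q_j)\ge\delta/E.$$

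By item 2 of the color,

$$u'-u=\frac{\delta}{E\rho}(M_1m+\varepsilon)\quad\text{with }m\in\mathbb Z^d,\ \|\varepsilon\|_\infty<1.$$

Since $|\varepsilon\cdot Wq_j|<\rho$, we get $m\cdot Wq_j>0$. Let $a$ be given by Lemma 9(a) for $m$. Then $a\cdot Wq_j\ge1$.

Among the terms with $a\cdot Wq_i\ge1$, choose one of largest multiplicity and call it $Nq$. Then $N\ge N_j$ and

$$a\cdot(y'-y)\le(n+1)\alpha\rho N. \tag{6}$$

Suppose that $e(q)<K\delta$. We derive a contradiction to (6). Write $Z=Z_\ell$ and $Z'=Z'_\ell$. Choose $p\in P(u)$ and $p'\in P(u')$ near $x$ and $x'$ by Lemma 10.

*The polytope $Z$ is wide in direction $a$.* We have $p+(N-\sigma)q\in P$, since $q_i<0$ implies $p_i\ge x_i-\sigma\ge(N-\sigma)|q_i|$. Put $w=u+2K\delta a$ and take $\tilde p\in P(w)$. Comparing $\tilde p$ with $p+(N-\sigma)q$ gives

$$e(\tilde p-p)-2K\delta\,a\cdot W(\tilde p-p)\le(N-\sigma)\big(e(q)-2K\delta\,a\cdot Wq\big)\le-(N-\sigma)K\delta.$$

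Also $e(\tilde p-p)\ge0$, because $p\in P(u)$. Both $Wp$ and $W\tilde p$ lie in $Z$, so

$$\nu_Z(a)\ge a\cdot W(\tilde p-p)\ge(N-\sigma)/2\ge N/4. \tag{7}$$

*The vector $a$ separates $Z$ from $Z'$.* Let $w$ and $w'$ now be any points within $\ell_\infty$-distance $2K\alpha\delta$ of $u$ and $u'$, respectively. Take $p_1\in P(w)$ and $p_2\in P(w')$. Every circuit $r$ in a conformal decomposition of $p_2-p_1$ satisfies $w\cdot Wr\le c\cdot r\le w'\cdot Wr$, by optimality of $p_1$ and $p_2$. Hence $(w'-w)\cdot Wr\ge0$.

On the other hand, $w'-w=5K\alpha\rho\delta\,m+\varepsilon'$ with $\|\varepsilon'\|_\infty<5K\alpha\delta$. Since $\|Wr\|_1\le\rho$, it follows that $m\cdot Wr>-1$. This is an integer, so $m\cdot Wr\ge0$, and then $a\cdot Wr\ge0$. Summing over the decomposition gives $a\cdot Wp_1\le a\cdot Wp_2$. Therefore

$$\max_{z\in Z}a\cdot z\le\min_{z\in Z'}a\cdot z. \tag{8}$$

*The two polytopes are far apart.* Let $\bar\nu=\max\{\nu_Z(a),\nu_{Z'}(a)\}$. By (5), applied to the wider polytope, some $\tau$ in the common list $\tau_{\ell1},\dots,\tau_{\ell d}$ satisfies $0<\tau\le\bar\nu\le2\kappa\tau$. By (8) and (F3), the centroids satisfy $a\cdot(\zeta'_\ell-\zeta_\ell)\ge\tau/(d+1)$. By item 3 of the color,

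$$\zeta'_\ell-\zeta_\ell=\frac{\tau}{d(d+1)\alpha}(M_2m'+\varepsilon'')\quad\text{with }m'\in\mathbb Z^d,\ \|\varepsilon''\|_\infty<1.$$

Since $|a\cdot\varepsilon''|<d\alpha$, we get $a\cdot m'\ge1$. Consequently,

$$a\cdot(\zeta'_\ell-\zeta_\ell)\ge(2\kappa\Gamma+1)\tau-\tau\ge\Gamma\bar\nu.$$

The points $y$ and $y'$ are within $\ell_1$-distance $\sigma$ of $Wp\in Z$ and $Wp'\in Z'$. Using (7) and $N\ge2\sigma$, we obtain

$$a\cdot(y'-y)\ge(\Gamma-2)\bar\nu-2\alpha\sigma\ge(n+3)\alpha\rho N-\alpha N>(n+1)\alpha\rho N.$$

This contradicts (6). □

**Claim 3.** Every color class satisfies (4).

*Proof of Claim 3.* We may assume that the $y_i$ are distinct, that their weights are positive, and that $\lambda_0$ is the largest weight. Then $\lambda_0\ge1/(d+1)$. Let $x_i$ be the optimal solution chosen for $y_i$. Apply Lemma 13 at $x_0$ with $\eta=0$, using the decompositions of Claim 2. It suffices to show, for each $i\ge1$, that

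$$\sum_j\theta_{ij}\big(|Wq_{ij}|_\delta-e(q_{ij})\big)\le0. \tag{9}$$

Let $X=\max_jm_{ij}|Wq_{ij}|_\delta$. By Lemma 12, each summand is at most $4X$. This settles the case $X=0$.

If $X>0$, let $j$ attain the maximum, and let $\ell$ be the level of $Wq_{ij}$. Then $\delta_\ell>0$. Claim 2 and (3) give an index $j'$ with $m_{ij'}\ge m_{ij}$ and

$$e(q_{ij'})\ge K\delta_\ell\ge4(n+1)|Wq_{ij}|_\delta.$$

The summand for $j'$ is thus at most $2X-4(n+1)X$. There are at most $n$ other summands, so (9) follows. □

Claims 1 and 3 prove the theorem. □

## 3 Applications to non-linear integer optimization

In this section $d$ is fixed and, until Corollary 17, $P$ is bounded. We use the lemmas of Section 2 for the original data, without penalty variables. "Polynomial" refers to the parameters of the theorem being proved.

As in [1], we recurse on hyperplanes. Here the hyperplanes need not lie near the boundary of $WP$, and the work is in finding them. Put $\gamma=(d+1)(n+1)\alpha\rho s$, and note that $\gamma\ge\alpha\sigma$. Call $y^\circ\in\mathbb Q^d$ an *anchor* if there are a minimizer $y^*$ of $f+v$ and a non-zero $a\in\mathbb Z^d$ with

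$$\|a\|_\infty\le\alpha\qquad\text{and}\qquad|a\cdot(y^*-y^\circ)|\le\gamma.$$

**Lemma 14.** *To prove Theorem 2 or Theorem 3, it suffices to compute in polynomial time a list of points that contains an anchor whenever $\mathcal F\neq\emptyset$.*

*Proof.* The list yields polynomially many hyperplanes $a\cdot y=\beta$ with integer $\beta$, one of which contains a minimizer. For each, add the equation $a\cdot Wx=\beta$ to the constraints. Use it to eliminate one coordinate of $y$, and delete the corresponding row of $W$. We solve the resulting instances recursively and keep the best solution. For $d=0$, one fiber call suffices.

A circuit of the enlarged matrix is proportional to a circuit $q$ of $A$, or to a vector $(a\cdot Wq)q'-(a\cdot Wq')q$ with circuits $q,q'$ of $A$. So the new $\Delta$ is at most $2\alpha g\Delta$. The new shadow is a hyperplane section of the old one and has at most $V^2$ vertices. Convexity of $f$ is preserved.

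The oracles of the new instance are simulated by the old ones. Points whose eliminated coordinate is not an integer are infeasible, and the optimization oracle ignores them. The recursion has depth $d$. □

For an affine lattice $C$, let $\mathcal F_C=\{x\in\mathcal F\mid Wx\in C\}$. Let $G_C$ be the convex envelope of the restriction of $v$ to $C$. Its epigraph is

$$\mathcal S_C=\operatorname{conv}\{(Wx,t)\mid x\in\mathcal F_C,\ t\ge c\cdot x\}.$$

**Lemma 15.** *Let $C$ be a coset of a lattice $\Lambda$ of determinant at most $D^{2d+1}$. With the fiber oracle, $G_C$ can be evaluated in polynomial time. Let $f$ be convex, and let $C'\subset C$ be a coset of $2\Lambda$ that meets the domain of $G_C$. Then the lexicographically smallest minimizer of $f+G_C$ on $C'$ can be found in polynomial time.*

*Proof.* Consider an objective $\lambda\,c\cdot x-w\cdot Wx$ with $\lambda\ge0$. Let $p$ minimize it on $P$, and let $x$ minimize it on $\mathcal F_C$. Write $p-x=\sum\mu_jq_j$ as in (F1). The objective is non-positive on each $q_j$.

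Round each $\mu_j$ down to a multiple of $\det\Lambda$ and add the resulting terms to $x$. This gives a minimizer on $\mathcal F_C$ whose image is within $\ell_1$-distance $ng\det\Lambda$ of $Wp$. Calling the fiber oracle at all points of $C$ in this ball therefore optimizes a linear function over $\mathcal S_C$, or shows that $\mathcal S_C$ is empty.

By the equivalence of optimization and separation [13], we can evaluate $G_C$. We can also evaluate the finite convex function

$$\tilde G(y)=\min\{t+M\|y-y'\|_1\mid(y',t)\in\mathcal S_C\}.$$

Take a ball containing $WP$, and take $M$ large but of polynomial encoding length. Then $f+\tilde G$ and $f+G_C$ have the same minimizers among the points of $C'$ in this ball.

In fixed dimension, a convex function can be minimized over the integer points of a ball by comparisons, in time polynomial in the logarithm of the radius [21]. We apply this in the coordinates of $C'$. Breaking ties lexicographically amounts to adding a small linear function. □

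*Proof of Theorem 2.* We form a list from three kinds of points.

1. For each $a\in\mathbb Z^d$ with $\|a\|_\infty\le\alpha$, take $Wp$ for some $p$ maximizing $a\cdot Wp$ on $P$.
2. For all $\Lambda$, $C$ and $C'$ as in Lemma 15, take the minimizer $\hat y$ found there.
3. For each such $\hat y$, enumerate all linearly independent $r_1,\dots,r_d\in\Lambda$ with $\|r_j\|_1\le\rho$ and $G_C(\hat y-r_j)<\infty$. Define $\hat u$ by $\hat u\cdot r_j=G_C(\hat y)-G_C(\hat y-r_j)$ for all $j$. Enumerate all powers of two $\delta$ in $[D^{-2},4nE\|c\|_\infty]$ and all $w\in\hat u+\frac{\delta}{Eg}\mathbb Z^d$ with $\|w-\hat u\|_\infty\le3\alpha s\delta$. For each, take $Wp$ for some $p\in P(w)$.

This takes polynomial time. We show that the list contains an anchor. Let $y^*$ be the lexicographically smallest minimizer of $f+v$, let $\mathrm{OPT}$ be its value, and let $x^*$ be optimal with $Wx^*=y^*$.

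Suppose first that $U(x^*)$ is unbounded. Apply Lemma 9(a) to a non-zero recession direction. This gives $a\ne0$ with $a\cdot Wq\le0$ for all circuits $q\in T(x^*)$. Let $p$ be the point chosen for $a$ in step 1. By (F1) and (2), $0\le a\cdot W(p-x^*)\le\alpha\sigma$. So $Wp$ is an anchor.

Now let $U(x^*)$ be bounded, and fix a frame at $x^*$. Put $\delta=\delta_d$, $C=y^*+\Lambda$, $C'=y^*+2\Lambda$ and $G=G_C$. Let $\hat y$ be the corresponding point of step 2. Then

$$f(\hat y)+G(\hat y)\le f(y^*)+G(y^*)\le\mathrm{OPT}, \tag{10}$$

and $z=(y^*+\hat y)/2$ lies in $C$.

Let $\|r\|_1\le\rho$ with $G(\hat y-r)<\infty$. The point $(\hat y-r,G(\hat y-r))$ is a convex combination of at most $d+1$ points $(Wx_i,c\cdot x_i)$ with $x_i\in\mathcal F_C$. Halve their weights, give $x^*$ the weight $1/2$, and apply Lemma 13 with $\eta=r/2$. By (3) and Lemma 12, the last two terms in that lemma total at most $(1+4(d+1)(n+1))E\rho\delta\le s\delta$. Convexity of $f$ now gives

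$$\mathrm{OPT}\le f(z)+v(z)\le\tfrac12\big(\mathrm{OPT}+f(\hat y)+G(\hat y-r)+u\cdot r\big)+s\delta. \tag{11}$$

*Case 1: $\delta=0$.* Take $r=0$. By (10) and (11), $z$ minimizes $f+v$, and equality holds throughout (10). By the two lexicographic choices, $\hat y\le_{\rm lex}y^*\le_{\rm lex}z$. Since $z$ is the midpoint, $\hat y=y^*$. This is an anchor.

*Case 2: $\delta>0$.* Write $(\hat y,G(\hat y))=\sum_i\lambda_i(Wx_i,c\cdot x_i)$ as a convex combination of at most $d+1$ points with $x_i\in\mathcal F_C$. Decompose $x_i-x^*=\sum_jN_{ij}q_{ij}$ by Lemma 12 with $k=d$. Call $q_{ij}$ *heavy* if $\lambda_iN_{ij}\ge s$.

If the images of the heavy vectors do not span $\mathbb R^d$, let $a$ be a normal to their span from Lemma 9(a). The other terms give $|a\cdot(\hat y-y^*)|\le\gamma$, so $\hat y$ is an anchor. Assume therefore that they span $\mathbb R^d$.

Let $q=q_{ij}$ be heavy, and put $r=Wq$. The point $x_i-q/\lambda_i$ lies on the segment from $x_i$ to $x_i-N_{ij}q$, and both ends are in $\mathcal F_C$. Replacing $x_i$ by this point shows that $G(\hat y-r)\le G(\hat y)-c\cdot q$. By (2), $c\cdot q\ge u\cdot r$. Together with (10) and (11), this gives

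$$0\le G(\hat y)-G(\hat y-r)-u\cdot r\le2s\delta.$$

Choose $d$ linearly independent such vectors $r$ in step 3. By Cramer's rule, the resulting $\hat u$ satisfies $\|\hat u-u\|_\infty\le2\alpha s\delta$. By Lemma 11(c), $\delta$ is among the enumerated powers of two. So some enumerated $w$ has $\|w-u\|_\infty\le\delta/(2Eg)$.

Let $p\in P(w)$ be the point chosen for $w$, and write $p-x^*=\sum\mu_jq_j$ as in (F1). Optimality of $p$ gives $e(q_j)\le(w-u)\cdot Wq_j<\delta/E$. By (2) and Lemma 11(b), every term with $\mu_j\ge s$ has its image in $L_{d-1}$. For a normal $a$ of $L_{d-1}$ from Lemma 9(a), we obtain $|a\cdot W(p-x^*)|\le\alpha\sigma$. So $Wp$ is an anchor. □

Theorem 2 also covers additional rational linear constraints on $Wx$, with arbitrary coefficients. One adds to $f$ a large multiple of their violation.

*Proof of Theorem 3.* We compute $\mathcal S$ by linear programming. We maintain the hull of the vertices found so far and test its defining inequalities, until no new vertex appears. This takes polynomial time. The sets $Q(u)=WP(u)$ are the projections of the bounded faces of $\mathcal S$. We put the projections of all vertices of $\mathcal S$ on the list.

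We treat each $d$-dimensional $Q(u)$ with the dyadic subdivision of [3]. Describe $Q(u)$ by inequalities with integer normals. Cut it by all hyperplanes on which one of the slacks equals $1,2,4,\dots$. For each closed face $\Pi$ of this subdivision and each affine lattice $C$ of determinant at most $D^{2d+1}$, call the optimization oracle with $(u,\Pi,C)$. Add its answer to the list. The list has polynomial size.

Let $y^*$ minimize $f+v$, let $x^*$ be optimal with $Wx^*=y^*$, and take $u\in U(x^*)$. By Lemma 10, the $\ell_1$-ball $\mathcal N$ of radius $\sigma$ around $y^*$ meets $Q(u)$.

Suppose $\mathcal N$ is not contained in the interior of $Q(u)$. Then it meets a face of $Q(u)$ of dimension less than $d$. That face is the image of a face of $P$, so its directions are spanned by images of circuits. By Lemma 9(a), each of its vertices is an anchor.

Otherwise $\mathcal N$ lies in the interior of $Q(u)$. There the value function of the linear relaxation is affine with gradient $u$. Every $u'\in U(x^*)$ is a subgradient of this function at some point of $\mathcal N$, by Lemma 10. Hence $U(x^*)=\{u\}$, and the frame at $x^*$ has $\delta_d=0$.

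All slacks at $y^*$ are at least $1$. Let $\Pi$ be the face containing $y^*$ in its relative interior, and let $z$ be the answer for $(u,\Pi,y^*+\Lambda)$. Each slack at $z$ is at least half of that at $y^*$. So $2z-y^*=Wp$ for some $p\in P(u)$.

Write $p-x^*=\sum\mu_jq_j$ as in (F1). Then $e(q_j)\le0$. Let $n_j$ be $\mu_j/2$ rounded down to a multiple of $\det\Lambda$. The vector $h=z-y^*-\sum n_jWq_j$ lies in $\Lambda$ and has $\|h\|_1\le\rho$. The point

$$x'=\tfrac12\big(x^*+2t(h)\big)+\tfrac12\Big(x^*+\sum_j2n_jq_j\Big)$$

lies in $\mathcal F$, has image $z$, and satisfies $e(x'-x^*)\le0$. Therefore

$$f(z)+v(z)\le f(z)+u\cdot z+v(y^*)-u\cdot y^*\le f(y^*)+v(y^*).$$

So $z$ is a minimizer, and in particular an anchor. □

**Remark 16** (the dependence on $V$ is necessary)**.** Take the instances of Example 4. Let $f_0=-v$ on $\mathcal R$, interpolated linearly and extended with steep slopes, so that $f_0$ is concave with a kink at each of the $V$ vertices. Obtain $f_j$ by lowering the value at the $j$-th vertex slightly and interpolating between integers. Then $f_j$ is concave, and that vertex is the unique minimizer of $f_j+v$.

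A concave function attains its minimum on a finite arithmetic progression at an end. So an oracle answer for $f_0$ given at an end is valid for all but two of the $f_j$. A deterministic algorithm thus needs at least $(V-1)/2$ calls. Since $V$ can be exponential while $d=\Delta=\omega=1$, convexity cannot be dropped from Theorem 2.

We close with two consequences. The first concerns certificates of optimality. Doignon's theorem [8] says that if finitely many convex sets in $\mathbb R^d$ have no common point in an affine lattice, then at most $2^d$ of them already have none. Applied in $\mathbb Z^n$, it bounds the number of relevant side constraints by $2^n$. For constraints on the image, Theorem 7 gives a polynomial bound when $d$ is fixed.

**Corollary 17.** *Under the assumptions of Theorem 7, let $X_1,\dots,X_N\subset\mathbb R^d$ be convex. All but $(2dn\Delta\omega)^{O(d^7)}$ of the constraints $Wx\in X_j$ can be deleted without changing*

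$$\inf\{c\cdot x\mid x\in\mathcal F,\ Wx\in X_1\cap\dots\cap X_N\}.$$

*Proof.* Let $\beta$ be the infimum, and let $\psi_i$ be given by $\varphi_i$ and $C_i$. The convex sets $\{\varphi_i<\beta\},X_1,\dots,X_N$ have no common point in $C_i$. Keep at most $2^d$ of them for each $i$, by Doignon's theorem. □

The second consequence needs no fiber oracle. The *incidence graph* of $A$ joins a row to a column when the corresponding entry is non-zero.

**Corollary 18.** *Fix $d$ and a bound on the treewidth of the incidence graph of $A$. Let $P$ be bounded, and let $f$ be a convex function given by an evaluation oracle. Problem (1) can be solved in polynomial time when $A$, $W$ and $\Delta$ are given in unary and $b$ and $c$ in binary.*

*Proof.* We implement the fiber oracle and apply Theorem 2. By (F1) and (F2), the circuits of the matrix obtained by appending the rows of $W$ to $A$ have entries at most $(d+1)D\Delta$. By proximity [2], a feasible fiber problem has an optimal solution within $\ell_\infty$-distance $n(d+1)D\Delta$ of any optimum of its relaxation. After a translation, all variables and all partial row sums therefore have polynomial ranges.

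The additional rows increase the treewidth by at most $d$. Dynamic programming over a tree decomposition, storing the values of the variables and the partial row sums in each bag, solves the fiber problem in polynomial time [11]. □

This applies, for example, to integer flows in networks of bounded treewidth, with capacities and arc costs in binary and a convex cost on a fixed number of unary linear statistics of the flow.
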